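# A Global Łojasiewicz–Sard Inequality: Achieving Uniformly Short Trajectories and Fast Convergence in Multi-Objective Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-gradient methods for non-convex multi-objective optimization (MOO) reach Pareto stationarity at rate $O(1/T)$, which is optimal for general smooth objectives. For a single *tame* objective, such as the training loss of a neural network, a theorem of Łojasiewicz and Kurdyka says much more: all gradient trajectories in a ball have uniformly bounded length. We prove this theorem for any finite number of objectives. It follows from one inequality that holds along every sequence of Pareto improvements, with a constant that depends only on the definable family containing the objectives. The inequality also gives a Sard theorem for the Pareto order and a uniform $O(1/T^2)$ rate for multi-gradient descent. For polynomial and analytic losses we prove an effective companion bound. For a fixed model, it lowers the sample complexity of the STIMULUS algorithm from $O(n+\sqrt n\,\epsilon^{-1})$ to $\tilde O(n+\sqrt n\,\epsilon^{-1/2})$, and gives $\tilde O(\epsilon^{-1})$ in the online setting. The main new tool is a form of definable choice that preserves the Pareto order.

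## 1 Introduction

**1) Background of multi-objective learning.** We study the problem
$$\min_{x\in\mathbb R^d}F(x):=[f_1(x),\dots,f_S(x)],\qquad f_s=\frac1n\sum_{j=1}^nf_{sj}.$$
Multi-gradient descent (MGD) moves against the shortest vector in the convex hull of the gradients, and so improves all objectives at once [Fliege and Svaiter, 2000; Désidéri, 2012]. We write $\omega(x)$ for the length of this vector. It vanishes exactly at Pareto-stationary points.

**2) Motivating application: multi-task networks.** Consider a network with a shared representation, $S$ heads, tanh activations, cross-entropy losses and weight decay. Its objectives are non-convex, but they are built from finitely many arithmetic operations, exponentials and logarithms. Such functions are called definable, or tame. An analysis based only on smoothness allows training to travel a distance of order $\sqrt T$ in $T$ steps. One would like to know that it travels a bounded distance, whatever the data and the initialization.

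**3) Related works and motivation.** MGD satisfies $\min_{t<T}\omega(x_t)^2=O(1/T)$ [Fliege et al., 2019]. Liu et al. [2025] obtain the same rate with fewer samples through STIMULUS, which uses the recursive estimator of Nguyen et al. [2017] and Fang et al. [2018]. Fernando et al. [2024] and Chen [2026] analyze other stochastic variants. Under smoothness alone, the $O(1/T)$ rate and the $\sqrt n\,\epsilon^{-1}$ complexity cannot be improved even for $S=1$ [Carmon et al., 2020; Peng et al., 2026]. The hard instances become more complicated as $\epsilon\to0$.

For one tame objective the picture is different. Łojasiewicz [1984] and Kurdyka [1998] bounded the lengths of all gradient trajectories in a bounded set. D'Acunto and Kurdyka [2021] made the bound uniform over definable families. Absil et al. [2005] and Attouch et al. [2013] proved convergence of descent algorithms, and Josz [2023] proved uniform length bounds and faster rates for gradient descent.

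For several objectives, convergence of trajectories is known under convexity [Attouch et al., 2015; Yin, 2025], or when a Łojasiewicz-type property is assumed at a locally weakly Pareto optimal cluster point [Wang et al., 2021]. We know of no uniform bound for general non-convex tame MOO.

> **(Q)** Do multi-objective descent trajectories of tame objectives have uniformly bounded length? If so, do deterministic and stochastic multi-gradient methods converge uniformly faster than the smooth theory predicts?

**Table 1.** Sample complexity of reaching $\omega^2\le\epsilon$. The earlier bounds are dimension-free. Ours assume tame objectives, a bounded dominating set and, in the last two rows, bounded noise. Their constants depend on the model.

| Method | Smooth objectives | This paper |
|---|---|---|
| MGD | $O(n\epsilon^{-1})$ [Fliege et al., 2019] | $O(n\epsilon^{-1/2})$ |
| STIMULUS | $O(n+\sqrt n\,\epsilon^{-1})$ [Liu et al., 2025] | $\tilde O(n+\sqrt n\,\epsilon^{-1/2})$ |
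| Stochastic MGD (SMGD) | $\tilde O(\epsilon^{-2})$ [Chen, 2026] | $\tilde O(\epsilon^{-3/2})$ |
| Online variance reduction | $O(\epsilon^{-3/2})$ [Fernando et al., 2024] | $\tilde O(\epsilon^{-1})$ |

**4) Technical challenges.** The scalar proof breaks in three places.

(1) A tame function has finitely many critical values, so finitely many local estimates suffice. Pareto-stationary values typically form a continuum.

(2) The scalar theorem bounds length by a function of the decrease in the objective that vanishes at zero. This is false for two quadratic objectives (Section 5).

(3) The scalar proof compares a trajectory with the *talweg*, the curve that minimizes the gradient norm on each level set [Kurdyka, 1998; Bolte et al., 2010]. In MOO, $\omega$ controls only curves along which all objectives move in the same direction, and a talweg need not be such a curve.

**5) Main contributions.** We answer both parts of (Q) affirmatively.

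- We prove a global inequality along Pareto chains, in every o-minimal structure and without smoothness (Theorem 1). The talweg is replaced by boundedly many Pareto-monotone curves chosen for the given chain.
- We deduce that strict chains of Pareto-stationary points have bounded size (Corollary 1), and that descent trajectories in a ball of radius $R$ have length $O(R)$ (Theorem 2). MGD then has a uniform $O(1/T^2)$ rate, whose order is sharp.
- We prove an effective chain bound for polynomial and analytic objectives (Theorem 3). For analytic losses it gives the stochastic bounds of Table 1 with constants independent of $n$ (Theorem 4 and Corollary 3).

## 2 Preliminaries

Inequalities between vectors are coordinatewise, norms are Euclidean, and balls are closed with positive radius. We write $\Delta_S$ for the probability simplex and $\partial f$ for the Clarke subdifferential, which is $\{\nabla f\}$ when $f$ is $C^1$.

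**Definition 1 (Pareto chain).** The *common decrease* from $x$ to $x'$ is
$$\Gamma(x,x')=\min_s\,[f_s(x)-f_s(x')].$$
A sequence $(x_k)$ is a *Pareto chain* if $\Gamma(x_k,x_{k+1})\ge0$ for all $k$. It is *strict* if all these numbers are positive.

**Definition 2 (Stationarity).** Let
$$\omega(x)=\min\Big\{\Big\|\sum_s\lambda_sv_s\Big\|:\ \lambda\in\Delta_S,\ v_s\in\partial f_s(x)\Big\}.$$
The point $x$ is *Pareto-stationary* if $\omega(x)=0$, and *$\epsilon$-stationary* if $\omega(x)^2\le\epsilon$.

**Definition 3 (Definable family).** Fix an o-minimal structure on the real field [van den Dries, 1998]. A family of sets $(A_\theta)$, indexed by finitely many real parameters, is *definable* if $\{(\theta,y):y\in A_\theta\}$ is definable. A family of maps is definable if the family of their graphs is.

The polynomial maps $\mathbb R^d\to\mathbb R^S$ of degree at most $D$ form one definable family. So do the losses of the network above over all data sets of a given size [Wilkie, 1996].

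**Definition 4 (Depth).** Fix a ball $B$ of radius $R$. The *depth* $N(\nu)$ of $F$ at scale $\nu>0$ is the largest $N$ for which there are $\delta\ge\nu$ and $x_1,\dots,x_N\in B$ with
$$\omega(x_i)\le\delta\quad(i\le N),\qquad \Gamma(x_i,x_{i+1})>6\sqrt d\,R\delta\quad(i<N).$$

**Definition 5 (Sample complexity).** One oracle call returns $\nabla f_{1j}(x),\dots,\nabla f_{Sj}(x)$ for one pair $(x,j)$. Sample complexity is the number of calls.

## 3 The Multi-Gradient Algorithm Family

The iterations are grouped into epochs of length $q$. Epoch $k\ge0$ consists of $t=kq,\dots,kq+q-1$. All samples are drawn independently and uniformly.

**Algorithm 1.** For $t=0,1,\dots$, with $k=\lfloor t/q\rfloor$:

1. If $t=kq$, set $u_t^s=\nabla f_s(x_t)$ (*exact refresh*), or average $\nabla f_{sj}(x_t)$ over $m_k$ samples (*sampled refresh*).
2. Otherwise draw a batch $\mathcal A$ of $b_k$ samples and set
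$$u_t^s=u_{t-1}^s+\frac1{b_k}\sum_{j\in\mathcal A}\big[\nabla f_{sj}(x_t)-\nabla f_{sj}(x_{t-1})\big].$$
3. Let $\mathbf d_t$ be the shortest vector in $\operatorname{conv}\{u_t^1,\dots,u_t^S\}$, and set $x_{t+1}=x_t-\eta\mathbf d_t$.

With exact refreshes this is STIMULUS, and it is MGD when $q=1$. With sampled refreshes it is SMGD when $q=1$, and a version of STIMULUS$^+$ with prescribed batch sizes when $q>1$. Sampled refreshes also apply online, where $f_s=\mathbb E_jf_{sj}$.

To select an output we use the observable quantities
$$V_t=\sum_{i=kq}^{t-1}\|\mathbf d_i\|^2,\qquad \chi_t=\sqrt{\|\mathbf d_t\|^2+V_t/q}.$$
The algorithm returns the first $x_t$ with $\chi_t\le\sqrt\epsilon/2$.

## 4 Pareto Stationarity Convergence Analysis

Each result states which of the following assumptions it uses. Proofs are in the appendices.

**Assumption 1 (Tameness).** $F$ belongs to a definable family $\mathcal F$ of locally Lipschitz maps $\mathbb R^d\to\mathbb R^S$.

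**Assumption 2 (Boundedness and local smoothness).** The dominating set $\mathcal D_0=\{x:F(x)\le F(x_0)\}$ lies in a ball $B$ of radius $R$. Each $f_{sj}$ has an $L$-Lipschitz gradient on the concentric ball $2B$.

**Assumption 3 (Bounded noise).** $\|\nabla f_{sj}-\nabla f_s\|\le\sigma$ on $B$ for all $s,j$.

The set $\mathcal D_0$ is bounded as soon as one objective is coercive.

### 4.1 The Global Inequality

**Theorem 1 (Global Łojasiewicz–Sard inequality).** *Under Assumption 1 there is a constant $C$, depending only on $\mathcal F$, with the following property. For every $F\in\mathcal F$, every ball of radius $R$, and every Pareto chain $(x_k)$ in that ball,*
$$\sum_k\min\left\{R,\ \frac{\Gamma(x_k,x_{k+1})}{\max\{\omega(x_k),\omega(x_{k+1})\}}\right\}\le CR.\tag{1}$$
*Here $0/0=0$, and $a/0=\infty$ for $a>0$.*

From now on, $C$ denotes this constant. For a strict chain of stationary points, and for the chains in Definition 4, every term of (1) equals $R$. This gives the next result.

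**Corollary 1 (Sard theorem for the Pareto order).** *Under Assumption 1, a strict chain of Pareto-stationary points in $\mathbb R^d$ has at most $C+1$ elements. Moreover, $N(\nu)\le C+1$ for every ball and every $\nu>0$.*

Two remarks are in order. **1)** For $S=1$, Corollary 1 says that there are finitely many critical values. In general, it says that the stationary set splits into at most $C+1$ layers, within each of which no point is better than another in all objectives. **2)** The chain in Theorem 1 need not come from an algorithm, and its points may be far apart. This lets us apply (1) to selected iterates of a stochastic method.

### 4.2 Convergence of Deterministic Methods

**Theorem 2 (Uniform length).** *Let Assumption 1 hold, and let $B$ be any ball of radius $R$.*

*(i) Let $x:[0,T]\to\mathbb R^d$ be absolutely continuous. Suppose that, almost everywhere, $\omega(x)\le\|\dot x\|$ and $\frac{d}{dt}f_s(x)\le-\|\dot x\|^2$ for all $s$. Then the part of the curve inside $B$ has length at most $CR$.*

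*(ii) Let $x_0,x_1,\ldots\in B$, $\ell_t=\|x_{t+1}-x_t\|$ and $\alpha,\beta>0$. Suppose that $\Gamma(x_t,x_{t+1})\ge\alpha\ell_t^2$ for all $t$. Suppose also that $\omega(x_t)\le\beta\ell_t$ for all $t$, or that $\omega(x_{t+1})\le\beta\ell_t$ for all $t$. Then*
$$\sum_t\ell_t\le\big(16+4C\max\{2,\beta/\alpha\}\big)R.$$

Part (i) covers the multi-objective gradient flow of $C^1$ objectives. Part (ii) uses the vector form of the conditions of Attouch et al. [2013]. It covers MGD, and also the proximal point method for nonsmooth objectives.

**Corollary 2 (Rate of MGD).** *Under Assumptions 1 and 2, MGD with $\eta\le\frac1{2L}$ satisfies*
$$\eta\sum_{t=0}^\infty\omega(x_t)\le(16+8C)R,\qquad \min_{t<T}\omega(x_t)^2\le\Big(\frac{(16+8C)R}{\eta T}\Big)^2.$$
*In particular, its iterates converge to a Pareto-stationary point. For $\eta=\frac1{2L}$, its sample complexity is $O(n+nLR\,\epsilon^{-1/2})$.*

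The bound holds from the first iteration. It involves no Łojasiewicz exponent and no neighborhood of an unknown limit. Within the family, the data and the initialization enter only through $L$ and $R$.

### 4.3 Effective Bounds for Polynomial and Analytic Objectives

Our proof of Theorem 1 gives no useful value of $C$. In addition, the family of all empirical losses can grow with $n$. The next theorem bounds the depth in terms that avoid both issues.

**Theorem 3 (Effective depth).** *There is $\kappa=\kappa(d,S)$ such that the following hold.*

*(i) If the $f_s$ are polynomials of degree at most $D$, where $D\ge2$, then $N(\nu)\le D^\kappa$ for every ball and every $\nu>0$.*

*(ii) Suppose the $f_s$ extend holomorphically, with modulus at most $H$, to the complex $\rho$-neighborhood of the coordinate cube circumscribing $B$. Then $N(\nu)\le C_1\ln^\kappa(2/\nu)$ for $0<\nu\le1$, where $C_1$ depends only on $d,S,R,\rho,H$.*

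The hypothesis of (ii) is preserved by averaging. Hence, if the per-sample loss is jointly analytic in the parameters and the data, and the data lie in a compact set, one constant $C_1$ serves all data sets of all sizes.

### 4.4 Convergence of Stochastic Methods

Fix $\epsilon,\zeta\in(0,1)$, and set
$$\Lambda_k=\ln\frac{8Sq(k+1)^2}{\zeta},\qquad b_k=\lceil512\,q\Lambda_k\rceil,\qquad m_k=\lceil512\,\sigma^2\Lambda_k/\epsilon\rceil.$$

**Theorem 4 (Stochastic multi-gradient methods).** *Let Assumption 2 hold, together with Assumption 3 if refreshes are sampled. Let $\eta\le\frac1{2L}$. With probability at least $1-\zeta$, the following hold.*

*(i) Algorithm 1 returns an $\epsilon$-stationary point $x$ with $F(x)\le F(x_0)$, and the number of epochs it uses is at most*
$$1+N\Big(\frac{\sqrt\epsilon}3\Big)\left[\frac{384\sqrt d\,R}{\eta q\sqrt\epsilon}+2\log_2\Big(2+\frac{12R}{\eta\sqrt\epsilon}\Big)\right].$$

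*(ii) Suppose also that Assumption 1 holds, that refreshes are exact, and that the algorithm is never stopped. Then $\sum_t\|x_{t+1}-x_t\|\le(16+44C)qR$, and the iterates converge to a Pareto-stationary point.*

An epoch costs one refresh and $2(q-1)b_k$ further calls, which gives the following bounds.

**Corollary 3 (Sample complexity).** *In Theorem 4, take $\eta=\frac1{2L}$. Suppose that Assumption 1 or the hypothesis of Theorem 3(ii) holds, and that $\epsilon\le\sigma^2$ if refreshes are sampled. With probability at least $1-\zeta$, the sample complexity is*

- *$\tilde O(n+\sqrt n\,LR\,\epsilon^{-1/2})$ for STIMULUS with $q=\lceil\sqrt n\rceil$;*
- *$\tilde O(\sigma(\sigma+LR)\,\epsilon^{-1})$ for sampled refreshes with $q=\lceil\sigma/\sqrt\epsilon\rceil$;*
- *$\tilde O(\sigma^2\epsilon^{-1}+\sigma^2LR\,\epsilon^{-3/2})$ for SMGD.*

*The notation hides logarithms and a factor depending on $d$, $S$, and $C$ or $C_1$.*

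We add two remarks. **1)** For polynomial losses, and for analytic losses as in Section 4.3, the hidden factor is independent of $n$. **2)** The factor depends on the dimension, so these bounds do not contradict the dimension-free lower bounds. They describe how the standard algorithms behave on a fixed model as the accuracy and the data set grow.

## 5 Examples and Sharpness

We test the limits of the results on three examples that can be computed exactly.

**1) A small decrease does not imply a short path.** Let $F(x)=(x_1x_2,-x_2)$. For $x_1\ge0$ and $x_2>0$, the shortest convex combination of the gradients is
$$\frac{x_2}{x_2^2+(1+x_1)^2}\,(1+x_1,\,-x_2).$$
The flow therefore preserves $x_2(1+x_1)$, and it carries $(1,\delta)$ to $(0,2\delta)$. The path has length at least $1$, while each objective decreases by only $\delta$. So no estimate of the form "length $\le\psi(\text{decrease})$" with $\psi(0+)=0$ can hold, although one does hold for $S=1$ [Josz, 2023].

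**2) The number of objectives matters.** Let $f_s(x)=(x-s/S)^3$ on $\mathbb R$. The $S$ points $s/S$ are stationary and, in decreasing order, form a strict chain. Hence $C\ge S-1$, although every linear scalarization is a cubic in one variable. For the definable continuum of objectives $(x-\lambda)^3$, $\lambda\in[0,1]$, every point of $[0,1]$ is stationary and (1) fails.

**3) The exponents.** The Huber functions with curvature $L$ and slope $\nu$ form a definable family. Take $S=1$, $x_0=R$, $\eta LT\ge1$ and $\nu=R/(2\eta T)$. The first $T$ iterates stay in the linear region, so $\omega(x_t)^2=R^2/(4\eta^2T^2)$. Thus Corollary 2 has the right order.

In the online setting, take the losses $\frac12(x-\xi)^2$, where $\xi\in\{-1,1\}$ has mean $\pm2\sqrt\epsilon$. An $\epsilon$-stationary point reveals the sign of the mean, and finding that sign takes $\Omega(\epsilon^{-1})$ samples. Thus the second bound of Corollary 3 is optimal in $\epsilon$ up to logarithms.

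## 6 Conclusion

We extended the Łojasiewicz–Kurdyka length theorem and the definable Sard theorem to finitely many objectives, uniformly over definable families. This yields faster uniform rates for MGD, SMGD and STIMULUS on tame problems. We have not obtained a reasonable explicit value for the constant in Theorem 1, and we have not analyzed the momentum variants of STIMULUS.

## A Proof of the Global Inequality

We use the following standard facts [van den Dries, 1998, Chapters 3–7].

- First-order formulas built from definable sets define definable sets, and definable choice holds.
- Definable sets admit $C^1$ cell decompositions. Decomposing the total space of a family decomposes all its members into boundedly many cells.
- For a nonempty definable set $A$, $\dim\overline A=\dim A$ and $\dim(\overline A\setminus A)<\dim A$.
- Definable families have finite VC dimension.

By the last fact, the $(p,q)$-theorem of Matoušek [2004] applies in the following form. Its use as a source of uniformity follows Chernikov and Simon [2015].

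**Fact A.** *For every definable family of sets there is $Q$ such that, for every $P\ge Q$, there is $N_0$ with the following property. Consider a finite collection of nonempty members of the family. If among any $P$ of them some $Q$ have a common point, then some set of at most $N_0$ points meets them all.*

In this appendix, points $y\in\mathbb R^r$ have $r>S$ coordinates. We write $y\preceq y'$ if $y_l\le y_l'$ for all $l\le S$. A sequence is *ordered* if it is nondecreasing for $\preceq$. The last coordinate is the *weight* $w(y)$.

**Lemma 1 (Sliding along arcs).** *Fix a definable family of continuous arcs $[0,1]\to\mathbb R^r$, on each of which every coordinate is constant or strictly monotone. For every $Q$ there is $P$ with the following property. Let $\gamma_1,\dots,\gamma_P$ be arcs of the family such that $(\gamma_i(0))_i$ is ordered. Then there are a set $I$ of $Q$ indices and times $u_i$ such that $(\gamma_i(u_i))_{i\in I}$ is ordered and one of the following holds:*

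*(a) $u_i=1$ for all $i\in I$;*

*(b) for some $l\le S$ and $c\in\mathbb R$, and for all $i\in I$, the coordinate $\gamma_{i,l}$ is nonconstant and $\gamma_{i,l}(u_i)=c$.*

*Proof.* We pass to subsequences a fixed number of times by Ramsey's theorem, relabelling each time. The number of colors depends only on $S$ and the family, so a large enough $P$ suffices. Only the coordinates $l\le S$ matter. Put $y^i=\gamma_i(0)$.

We may assume that each coordinate has the same type on all arcs: *up* (strictly increasing), *down* (strictly decreasing), or constant. Constant coordinates remain ordered for any choice of times. We may also assume that each sequence $(y_l^i)_i$ is constant or strictly increasing. If it is constant for an up or down coordinate, then (b) holds with $u_i=0$. So assume it is strictly increasing for all such coordinates.

*Step 1: separating up and down coordinates.* For $i<j$ and for $h<i$, respectively, define
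$$\alpha_{ij}=\min\{u:\gamma_{i,l}(u)=y_l^j\text{ for some up }l\},$$
$$\beta_{hi}=\min\{u:\gamma_{i,l}(u)=y_l^h\text{ for some down }l\},$$
with $\min\emptyset=\infty$. We may assume that one of three cases holds for all triples $h<i<j$:
$$\text{(0) }\alpha_{ij}=\beta_{hi}=\infty;\qquad(+)\ \alpha_{ij}<\infty\text{ and }\alpha_{ij}\le\beta_{hi};\qquad(-)\ \beta_{hi}<\alpha_{ij}.$$

In case (0), consider any index $i$ other than the first and last. Up coordinates of $\gamma_i(1)$ lie in $[y_l^i,y_l^{i+1})$, and down coordinates lie in $(y_l^{i-1},y_l^i]$. These endpoints are therefore ordered, and (a) holds.

Case $(-)$ becomes case $(+)$ when we reverse the indices and negate the first $S$ coordinates. So assume $(+)$. Discard the first index, so that every $\alpha_{ij}$ is finite. Note that $\alpha_{ij}$ is strictly increasing in $j$.

*Step 2: isolating the coordinates that move far.* Color each triple $i<j<k$ by the set
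$$\mathcal L=\{l\text{ up}:\ \gamma_{i,l}(\alpha_{ik})\ge y_l^j\}.$$
This set contains every coordinate that attains the minimum defining $\alpha_{ik}$, so it is nonempty. Pass to a subsequence $1,\dots,m$ on which $\mathcal L$ is constant.

Take any times $u_i\le\alpha_{im}$, and let $i<j<m$. For a down coordinate, $(+)$ gives $u_j\le\beta_{ij}$, and hence
$$\gamma_{i,l}(u_i)\le y_l^i\le\gamma_{j,l}(u_j).$$
For an up coordinate outside $\mathcal L$,
$$\gamma_{i,l}(u_i)<y_l^j\le\gamma_{j,l}(u_j).$$
It remains to order the coordinates in $\mathcal L$.

For $l\in\mathcal L$ and $i<k<m$, we have $\gamma_{i,l}(\alpha_{ik})\le y_l^k\le\gamma_{i,l}(\alpha_{i,k+1})$. So there is a unique time $\tau_{ik}^l$ with $\gamma_{i,l}(\tau_{ik}^l)=y_l^k$, and it lies in the window
$$W_{ik}=[\alpha_{ik},\alpha_{i,k+1}].$$

*Step 3: choosing a common level.* For $i<j<m$ and $l\in\mathcal L$, let $G_{ij}^l$ be the set of $v\in[0,1]$ for which some $u\in[0,1]$ satisfies
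$$\gamma_{i,l}(u)=\gamma_{j,l}(v),\qquad\gamma_{i,l'}(u)\le\gamma_{j,l'}(v)\quad\text{for all }l'\in\mathcal L.$$
These sets cover $[0,\alpha_{jm}]$. Indeed, let $v\le\alpha_{jm}$. On the coordinates in $\mathcal L$ we have $\gamma_i(0)\le\gamma_j(v)\le y^m$, and one of these coordinates of $\gamma_i$ eventually reaches the corresponding coordinate of $y^m$. We may therefore take $u$ to be the first time at which one of them reaches the corresponding coordinate of $\gamma_j(v)$.

The sets $G_{ij}^l$ belong to a fixed definable family of subsets of $\mathbb R$. For each pair $i<j$, they thus have at most $E$ boundary points in total, where $E$ depends only on the family of arcs.

Reserve the $2E+1$ indices $\mathcal K=\{m-2E-1,\dots,m-1\}$, and let $i<j<\min\mathcal K$. A point belongs to at most two of the windows $W_{jk}$, $k\in\mathcal K$. So one of these windows contains no boundary point. Being connected and covered, it lies inside a single set $G_{ij}^l$.

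Take $v=\tau_{jk}^l$ for this $k$ and $l$. By strict monotonicity, the corresponding $u$ is $\tau_{ik}^l$. Hence
$$\gamma_{i,l'}(\tau_{ik}^l)\le\gamma_{j,l'}(\tau_{jk}^l)\quad\text{for all }l'\in\mathcal L.$$
Color the pair $i<j$ by $(l,k)$, and choose $Q$ indices whose pairs all have the same color. The times $u_i=\tau_{ik}^l\le\alpha_{im}$ give (b) with $c=y_l^k$. ∎

**Lemma 2 (Order-preserving definable choice).** *Let $(A_\theta)$ be a definable family of compact subsets of $\mathbb R^r$. There is a definable partial map $\xi(\theta,c)\in A_\theta$, with $c\in\mathbb R^{r+1}$, such that for every $Q$ there is $P$ with the following property. For every ordered sequence $y^i\in A_{\theta_i}$, $i\le P$, there are one value $c$ and a set $I$ of $Q$ indices such that $(\xi(\theta_i,c))_{i\in I}$ is defined and ordered, and*
$$w(\xi(\theta_i,c))\le w(y^i)\qquad(i\in I).$$

The map $\xi$ does not depend on $Q$. This is what will allow us to apply Fact A.

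*Proof.* Suppose that $\dim A_\theta\le k$ for all $\theta$, where $k\ge1$. We construct a definable family of compact sets $A_{\theta,c}\subset A_\theta$, $c\in\mathbb R$, of dimension less than $k$. We then show that a long ordered sequence has $Q$ terms that can be moved into these sets, with a common $c$, keeping their order and not increasing their weights.

Take a $C^1$ cell decomposition of the total space. Each $k$-dimensional cell $X$ of $A_\theta$ has the form $\varphi(U)$. Here $U\subset\mathbb R^k$ is open and bounded, and $\varphi$ is the $C^1$ inverse of a coordinate projection. Let $U'\subset U$ be the open set on which the signs of $\partial_k\varphi_1,\dots,\partial_k\varphi_r$ are locally constant. Then $\dim(U\setminus U')<k$. Put $X'=\varphi(U')$, and put $X'=\emptyset$ for cells of smaller dimension.

Let $Z_\theta$ be the closure of $\bigcup_X(\overline X\setminus X')$. Let $A_{\theta,c}$ be the union of $Z_\theta$ and the closures of the sets
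$$\varphi\big(\{v\in U':\varphi_l(v)=c,\ \partial_k\varphi_l(v)\ne0\}\big),$$
over all $k$-dimensional cells and all $l\le S$. All these sets have dimension less than $k$ and are definable uniformly in $(\theta,c)$. They lie in $A_\theta$ because $A_\theta$ is closed.

Now take an ordered sequence $y^i\in A_{\theta_i}$. If $Q$ of its terms lie in their sets $Z_{\theta_i}$, we are done. Otherwise discard those terms. Each remaining term is $\varphi(v)$ for some cell and some $v\in U'$.

Move $v$ parallel to the $k$-th axis, in a direction along which the weight does not increase, until it first leaves $U'$. Along the image curve, every coordinate is bounded and is constant or strictly monotone. The curve therefore has a limit, which lies in $\overline X\setminus X'\subset Z_{\theta_i}$.

Parametrize the segments affinely by $[0,1]$. The resulting arcs belong to one definable family, so Lemma 1 applies. In both of its alternatives, the selected points lie in the sets $A_{\theta_i,c}$ for a common $c$. This proves the reduction.

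Apply the reduction for $k=r,r-1,\dots,1$, each time adding the new number $c$ to the parameter. We obtain a definable family of finite sets, whose sizes are therefore uniformly bounded. Let $\xi(\theta,c)$ be the $c_{r+1}$-th point of $A_{\theta,c_1,\dots,c_r}$ in lexicographic order. By the pigeonhole principle, a further subsequence has a common value of $c_{r+1}$. ∎

**Lemma 3 (Pareto-monotone talwegs).** *Under Assumption 1 there is $M=M(\mathcal F)$ with the following property. For every finite strict chain $(x_k)$ in a ball $B$ of radius $R$, there are at most $M$ profiles $(s,J,w)$. Each consists of an index $s\le S$, an open interval $J$, and a monotone function $w:J\to(0,\infty)$ with*
$$\int_J\frac{dt}{w(t)}\le2SdR.$$
*For all but at most $M$ indices $k$, some profile satisfies $f_s(x_k)\in J$ and $w(f_s(x_k))\le\omega(x_k)$.*

*Proof.* Let $a$ collect the parameters of $F$, the ball $B$, and an index $s$. For $t\in\mathbb R$, define
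$$A_{a,t}=\Big\{\Big(F(x),\,x,\,\Big\|\sum_l\lambda_lv_l\Big\|\Big):\ x\in B,\ f_s(x)=t,\ v_l\in\partial f_l(x),\ \lambda\in\Delta_S,\ \lambda_s\ge\tfrac1S\Big\}.$$
The Clarke subdifferential is first-order definable and has a compact graph over $B$. So this is a definable family of compact sets. Let $\xi$ be given by Lemma 2, and write
$$\xi((a,t),c)=\big(F(x_c(t)),\,x_c(t),\,w_c(t)\big).$$

Let $O_c$ be the set of $t$ near which this curve is defined and $C^1$, with the derivative of each coordinate of constant sign. There is $E_1=E_1(\mathcal F)$ such that $O_c$ has at most $E_1$ components and omits at most $E_1$ points of the domain. Let $T_c$ be the union of those components on which $(f_l\circ x_c)'\ge0$ for all $l\le S$.

*Each component $J$ of $T_c$ gives a profile.* We use the chain rule of Davis et al. [2020, Theorem 5.8]: if $f$ is definable and locally Lipschitz and $x(\cdot)$ is absolutely continuous, then for almost every $t$, $(f\circ x)'(t)=\langle v,x'(t)\rangle$ for all $v\in\partial f(x(t))$. Since $f_s(x_c(t))=t$, for almost every $t\in J$ we obtain
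$$w_c(t)\,\|x_c'(t)\|\ge\sum_l\lambda_l(f_l\circ x_c)'(t)\ge\lambda_s\ge\frac1S.$$
Each coordinate of $x_c$ is monotone on $J$ and varies by at most $2R$. Hence $\int_Jdt/w_c\le2SdR$. The function $w_c$ is monotone and positive almost everywhere on the open interval $J$, so it is positive throughout.

*Boundedly many values of $c$ suffice.* Assign each $x_k$ to an index $s$ for which a minimizing $\lambda$ in Definition 2 has $\lambda_s\ge1/S$. Fix $s$ and consider only the points assigned to it. The numbers $t_k=f_s(x_k)$ are distinct. The points $(F(x_k),x_k,\omega(x_k))\in A_{a,t_k}$ form an ordered sequence when listed by increasing $t_k$. The sets
$$D_k=\{c:\ t_k\in T_c,\ w_c(t_k)\le\omega(x_k)\}$$
belong to a definable family that depends only on $\mathcal F$. Let $Q$ be given by Fact A for this family. Let $P$ be given by Lemma 2 for $Q+2E_1$.

Among any $P$ indices, Lemma 2 selects $Q+2E_1$ indices and a common $c$. If a component of $O_c$ contains two selected values $t_k$, it belongs to $T_c$, because the selected points are ordered and the derivatives have constant signs. So at most $2E_1$ selected values lie outside $T_c$, and $c$ belongs to $D_k$ for at least $Q$ of the indices.

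It follows that $D_k$ is empty for fewer than $P$ indices. By Fact A, at most $N_0$ values of $c$ meet all the nonempty sets $D_k$. Take the components of $T_c$ for these values and for all $s$. The lemma holds with $M=S(P+N_0E_1)$. ∎

**Proof of Theorem 1.** It suffices to treat finite chains. List the steps with $\Gamma(x_k,x_{k+1})>0$. The endpoints of the first, third, fifth, … of these steps form a strict chain, and so do the endpoints of the others. At the cost of a factor $2$, we may therefore assume that the chain is strict.

Apply Lemma 3, and call an index *exceptional* if no profile covers it. Remove each step that has an exceptional endpoint. Also remove each step for which, for some profile, exactly one of $f_s(x_k)$ and $f_s(x_{k+1})$ lies in $J$. At most $4M$ steps are removed, and the rest form at most $4M+1$ runs.

Within a run, the profiles with $f_s(x_k)\in J$ do not depend on $k$. Let $H^-(k)$ be the minimum of $w(f_s(x_k))$ over those with nondecreasing $w$. Let $H^+(k)$ be the minimum over the others, with $\min\emptyset=\infty$. Then $H^-$ is nonincreasing in $k$, $H^+$ is nondecreasing in $k$, and
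$$\min\{H^-(k),H^+(k)\}\le\omega(x_k).$$
For a step of the run there are three cases.

- If $H^-(k)\le H^+(k)$, some profile has $w\le\omega(x_k)$ on $[f_s(x_{k+1}),f_s(x_k)]$.
- If $H^+(k+1)\le H^-(k+1)$, some profile has $w\le\omega(x_{k+1})$ on $[f_s(x_{k+1}),f_s(x_k)]$.
- Otherwise $H^-$ and $H^+$ cross at this step. This happens at most once per run.

In the first two cases,
$$\frac{\Gamma(x_k,x_{k+1})}{\max\{\omega(x_k),\omega(x_{k+1})\}}\le\int_{f_s(x_{k+1})}^{f_s(x_k)}\frac{dt}{w(t)}.$$
For each profile, these intervals have disjoint interiors. Such steps therefore contribute at most $2MSdR$ in total. There are at most $8M+1$ other steps, each contributing at most $R$. So (1) holds with $C=2(2MSd+8M+1)$. ∎

## B Proof of Convergence of Deterministic Methods

**Lemma 4.** *Let $\ell_0,\dots,\ell_{K-1}\in[0,2R]$ and $\bar\ell_k=\max\{\ell_{k-1},\ell_k,\ell_{k+1}\}$. Then*
$$\sum_{k=0}^{K-1}\ell_k\le16R+4\sum_{k=1}^{K-2}\ell_k^2/\bar\ell_k.$$

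*Proof.* Sum the inequality $\ell_k\le\ell_k^2/\bar\ell_k+\bar\ell_k/4$ over $1\le k\le K-2$. Then use $\sum\bar\ell_k\le3\sum\ell_k$ and $\ell_0+\ell_{K-1}\le4R$. ∎

The next lemma allows gradient errors, so that it also serves in Appendix D. Put $e_t=\max_s\|u_t^s-\nabla f_s(x_t)\|$. Moving each of several vectors by at most $e$ changes the distance from the origin to their convex hull by at most $e$. Hence $\omega(x_t)\le\|\mathbf d_t\|+e_t$, and under Assumption 2, $\omega$ is $L$-Lipschitz on $B$.

**Lemma 5 (Descent).** *Let Assumption 2 hold, let $\eta\le\frac1{2L}$, and suppose that $e_t\le\chi_t/4$ for $t<T$. Then $x_0,\dots,x_T\in\mathcal D_0$. For every $s$ and every $t<T$ in epoch $k$,*
$$f_s(x_{t+1})\le f_s(x_t)-\frac\eta{16}\big(7\|\mathbf d_t\|^2-V_t/q\big),\tag2$$
$$f_s(x_{t+1})\le f_s(x_{kq})-\frac{3\eta}8\sum_{i=kq}^t\|\mathbf d_i\|^2.\tag3$$

*Proof.* We use induction on $t$. The projection property gives $\langle u_t^s,\mathbf d_t\rangle\ge\|\mathbf d_t\|^2$. For $\theta\in[0,1]$ with $x_t-\theta\eta\mathbf d_t\in2B$, smoothness gives
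$$\begin{aligned}f_s(x_t-\theta\eta\mathbf d_t)&\le f_s(x_t)-\theta\eta\big(\tfrac34\|\mathbf d_t\|^2-e_t\|\mathbf d_t\|\big)\\&\le f_s(x_t)-\theta\eta\big(\tfrac12\|\mathbf d_t\|^2-e_t^2\big)\\&\le f_s(x_t)-\tfrac{\theta\eta}{16}\big(7\|\mathbf d_t\|^2-V_t/q\big).\end{aligned}$$
The last expression is affine in $\theta$, and at $\theta=0$ it is at most $f_s(x_0)$. At $\theta=1$ it is at most the right side of (3). This follows by summing the earlier instances of (2) and using $\sum_{i=kq}^tV_i/q\le\sum_{i=kq}^t\|\mathbf d_i\|^2$. So it is at most $f_s(x_0)$ for all $\theta\in[0,1]$.

Thus the part of the segment inside $2B$ lies in $\mathcal D_0\subset B$. By connectedness, so does the whole segment. Taking $\theta=1$ gives (2) and (3). ∎

**Proof of Theorem 2.** (i) Put $r(t)=\int_0^t\|\dot x\|^2$, which is finite by the descent assumption. Let $t(r)$ be the first time at which the value $r$ is attained. For almost every $r\in[0,r(T)]$, the derivative $\dot x$ exists at $t(r)$, is nonzero, and satisfies $\omega(x)\le\|\dot x\|$.

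For such $r$ with $x(t(r))\in B$, set $\phi(r)=1/\|\dot x(t(r))\|$. Set $\phi=0$ elsewhere on $\mathbb R$. By change of variables, $\int\phi$ is the length inside $B$, so $\phi\in L^1$.

Fix $h>0$ and let $r_k=r_0+kh$. The points $x(t(r_k))$ with $\phi(r_k)>0$ form a Pareto chain with common decreases at least $h$. Theorem 1 gives
$$\sum_k\min\{R,\ h\phi(r_k),\ h\phi(r_{k+1})\}\le CR.$$
Averaging over $r_0\in[0,h]$ gives $\int\min\{R/h,\phi(r),\phi(r+h)\}\,dr\le CR$. Let $h\to0$ and use continuity of translation in $L^1$.

(ii) For $t\ge1$, both $\omega(x_t)$ and $\omega(x_{t+1})$ are at most $\beta\bar\ell_t$. Also $\ell_t^2/\bar\ell_t\le2R$. So the $t$-th term of (1) is at least $\min\{1/2,\alpha/\beta\}\,\ell_t^2/\bar\ell_t$. Apply Lemma 4 and let $K\to\infty$. ∎

**Proof of Corollary 2.** For MGD, $e_t=0$ and $\ell_t=\eta\,\omega(x_t)$. By Lemma 5 and the second line of the display in its proof, the iterates stay in $B$ and $\Gamma(x_t,x_{t+1})\ge\ell_t^2/(2\eta)$. Apply Theorem 2(ii) with $\alpha=1/(2\eta)$ and $\beta=1/\eta$. Finite length implies convergence, and the limit is stationary because $\omega$ is continuous. ∎

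## C Proof of the Effective Bounds

A semialgebraic set has *complexity at most $D$* if it is described without quantifiers by at most $D$ polynomials of degree at most $D$. We write $\operatorname{poly}(D)$ for $D^{O(1)}$, with an exponent depending only on the number of variables and the shape of the formulas used.

We use two facts [Basu et al., 2006, Chapters 11 and 14]. A set defined by a first-order formula of fixed shape from sets of complexity at most $D$ has complexity $\operatorname{poly}(D)$. Such a set also has a cylindrical decomposition into $\operatorname{poly}(D)$ cells of complexity $\operatorname{poly}(D)$.

An *increasing arc* is a continuous semialgebraic arc whose coordinates are all strictly increasing. On a subinterval it is $C^1$ with positive derivatives. A set is *flat* if it contains no increasing arc. The *height* of a set is the largest length of a sequence in it that strictly increases in every coordinate. Height is subadditive under unions.

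**Lemma 6.** *For fixed $m$ and all $D\ge2$, a bounded flat semialgebraic set $A\subset\mathbb R^m$ of complexity at most $D$ has height at most $\operatorname{poly}(D)$.*

*Proof.* We first show that the closure of a flat set $A$ is flat. Suppose $\gamma:[0,1]\to\overline A$ is increasing. Choose $\gamma_\varepsilon(u)\in A$ definably within distance $\varepsilon$ of $\gamma(u)$. By cell decomposition in the family, $\gamma_\varepsilon$ is continuous, with each coordinate constant or strictly monotone, on an interval whose length is bounded below independently of $\varepsilon$. On such intervals the coordinates of $\gamma$ increase by at least a fixed amount. For small $\varepsilon$, $\gamma_\varepsilon$ is therefore increasing there, a contradiction.

We now use induction on $m$. For $m=1$, the set is finite and has at most $D^2$ points. Let $m\ge2$. By repeatedly removing the top-dimensional $C^1$ locus, which is first-order definable, we write $A$ as a union of at most $m+1$ flat $C^1$ manifolds of complexity $\operatorname{poly}(D)$. Let $X$ be one of them.

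No tangent space of $X$ contains a strictly positive vector. By Gordan's theorem, each point of $X$ has a nonzero normal $\lambda\ge0$. Let $X_i$ be the set of points that have such a normal with $\lambda_i=0$.

Deleting coordinate $i$ maps $X_i$ onto a flat set. Indeed, an increasing arc in the image would lift, on a subinterval, to a $C^1$ arc in $X_i$ whose velocity $v$ has $\langle\lambda,v\rangle>0$. By induction, $X_i$ has height at most $\operatorname{poly}(D)$.

If $\dim X\le m-2$, the sets $X_i$ cover $X$, because a subspace of dimension at least two that contains a positive vector also contains a nonzero vector on the boundary of the orthant. This proves the lemma for all flat subsets of $\mathbb R^m$ of dimension at most $m-2$.

It remains to treat the part of a hypersurface $X$ on which the normal is strictly positive. Decompose this part into cylindrical cells. Cells of dimension at most $m-2$ have been handled. Any other cell $Y$ contains no vertical segment, so it is the graph of a continuous function $g$ on an open set $U\subset\mathbb R^{m-1}$. By the implicit function theorem, $g$ is $C^1$ and all its partial derivatives are negative.

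Let $(z^k,g(z^k))$, $k\le N$, be strictly increasing in every coordinate, with $N\ge2$. Along the segment from $z^k$ to $z^{k+1}$, the function $g$ decreases for as long as the segment stays in $U$. Since $g(z^{k+1})>g(z^k)$, the segment has a first exit point $\hat z^k$, with $z^k<\hat z^k<z^{k+1}$. Let $g_k<g(z^k)$ be the limit of $g$ at that exit.

The points $(\hat z^k,g_k)$ lie in $\overline Y\setminus Y$. This set is flat and has dimension at most $m-2$, so its height is some $h_1\le\operatorname{poly}(D)$. Hence $(g_k)$ has no strictly increasing subsequence longer than $h_1$. By the Erdős–Szekeres theorem, it has a nonincreasing subsequence of length at least $(N-1)/h_1$.

Let $k_0$ be the first index of that subsequence, and put $c=g(z^{k_0})$. Along the subsequence, $g_k<c\le g(z^k)$. So each of these segments meets the level set $\{g=c\}$ before its exit, and the meeting points strictly increase.

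The level set is a flat subset of $\mathbb R^{m-1}$, because $g$ strictly decreases along increasing arcs. By induction, its height is some $h_2\le\operatorname{poly}(D)$. Thus $N\le1+h_1h_2$. ∎

**Proof of Theorem 3.** (i) We prove the bound under the weaker requirement $\Gamma(x_i,x_{i+1})>2\sqrt dR\delta$. Define $G:\mathbb R^d\to\mathbb R^{2Sd}$ by
$$G(x)=\big(-f_s(x)\pm\sqrt d\,\delta\,x^{(l)}\big)_{s\le S,\ l\le d,\ \pm},$$
where $x^{(l)}$ is the $l$-th coordinate of $x$. The set $A=G(\{x\in B:\omega(x)\le\delta\})$ is bounded and has complexity $\operatorname{poly}(D)$. The points $G(x_i)$ strictly increase in every coordinate.

The set $A$ is flat. Otherwise, definable choice would lift part of an increasing arc to a $C^1$ arc $x(u)$ with $\omega(x(u))\le\delta$ and
$$-\langle\nabla f_s(x),x'\rangle>\sqrt d\,\delta\|x'\|_\infty\ge\delta\|x'\|\quad\text{for all }s.$$
Averaging with the weights that attain $\omega(x)$ gives a contradiction. Lemma 6 now proves (i).

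(ii) We approximate by polynomials, as in the quantitative Sard theorem of Yomdin [1983]. By Cauchy's estimates, the tensor Chebyshev coefficients of $f_s$ on the cube decay geometrically, at a rate depending only on $d,R,\rho$ and with a prefactor at most $2^dH$. The $j$-th Chebyshev polynomial has derivative at most $j^2$ in modulus on $[-1,1]$. So truncation at degree $D=O(\ln(2/\nu))$ gives polynomials $p_s$ with $\|\nabla p_s-\nabla f_s\|\le\nu$ on $B$.

Take a chain as in Definition 4, with $\delta\ge\nu$. For the map $(p_s)_s$, its points have stationarity measure at most $2\delta$. Its common decreases exceed
$$6\sqrt dR\delta-2R\nu\ge2\sqrt dR\,(2\delta).$$
The bound proved in (i) applies. ∎

## D Proof of Convergence of Stochastic Methods

The following inequality is of the type proved by Pinelis [1994]. We give the proof because our bounds on the increments are random.

**Lemma 7.** *Let $(Y_i)$ be a martingale in $\mathbb R^d$ with $Y_0=0$ and $\|Y_i-Y_{i-1}\|\le c_i$, where $c_i$ is predictable. Put $W_i=\sum_{j\le i}c_j^2$. For all $y,v>0$,*
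$$\mathbb P\big(\exists i:\ \|Y_i\|\ge y,\ W_i\le v\big)\le2e^{-y^2/(2v)}.$$

*Proof.* We have
$$\|Y_i\|^2\le\|Y_{i-1}\|^2+c_i^2+2\langle Y_{i-1},Y_i-Y_{i-1}\rangle.$$
The right side lies between $(\|Y_{i-1}\|-c_i)^2$ and $(\|Y_{i-1}\|+c_i)^2$, and its conditional mean is their midpoint. The function $u\mapsto\cosh(\lambda\sqrt u)$ is convex and increasing. Hence
$$\mathbb E_{i-1}\cosh(\lambda\|Y_i\|)\le\cosh(\lambda\|Y_{i-1}\|)\cosh(\lambda c_i).$$
So $\cosh(\lambda\|Y_i\|)e^{-\lambda^2W_i/2}$ is a nonnegative supermartingale. Apply Ville's inequality with $\lambda=y/v$. ∎

**Lemma 8 (Estimator error).** *In the setting of Theorem 4, the following holds with probability at least $1-\zeta$. For every $t$ with $x_0,\dots,x_t\in B$,*
$$e_t\le\tfrac18\sqrt{V_t/q}+\tfrac1{16}\sqrt\epsilon.$$
*The second term is absent for exact refreshes.*

*Proof.* Stop the process when an iterate leaves $B$. Fix $s$ and an epoch $k$, and condition on the history through its refresh. The change in $u_t^s-\nabla f_s(x_t)$ since the refresh is a martingale, revealed one sample at a time. Each sample at iteration $i+1$ contributes an increment of norm at most $2L\eta\|\mathbf d_i\|/b_k\le\|\mathbf d_i\|/b_k$. After iteration $t$, we thus have $W=V_t/b_k$.

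Within an epoch, $\|u_{i+1}^s-u_i^s\|\le\|\mathbf d_i\|/2$ for all $s$, so $\|\mathbf d_{i+1}\|\le\frac32\|\mathbf d_i\|$. If $\mathbf d_{kq}=0$, the martingale is zero. Otherwise, for $t>kq$, we have $V_t\in(v/4,v]$ for one of the $q$ values $v=4^j\|\mathbf d_{kq}\|^2$, $0\le j<q$.

If the norm of the martingale exceeds $\frac18\sqrt{V_t/q}$, its square exceeds $v/(256q)$ while $W\le v/b_k$. By Lemma 7 and a union bound over $v$, this has probability at most $2qe^{-b_k/(512q)}\le2qe^{-\Lambda_k}$.

By Lemma 7 again, a sampled refresh has error above $\sqrt\epsilon/16$ with probability at most $2e^{-m_k\epsilon/(512\sigma^2)}\le2e^{-\Lambda_k}$. Summing over $s$ and $k$, the total failure probability is at most
$$\sum_k4Sqe^{-\Lambda_k}=\zeta\pi^2/12<\zeta.\qquad∎$$

**Proof of Theorem 4.** We work on the event of Lemma 8. Before the stopping time, $\chi_t>\sqrt\epsilon/2$. By induction using Lemmas 5 and 8, we have $e_t\le\chi_t/4$ before that time, and all iterates up to and including it lie in $\mathcal D_0$. With exact refreshes, this holds for all $t$. At the stopping time,
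$$\omega(x_t)\le\|\mathbf d_t\|+e_t\le\sqrt\epsilon/2+\sqrt\epsilon/8<\sqrt\epsilon.$$

*A Pareto chain inside the run.* Individual steps may increase the objectives, so we select one point from each completed epoch $k$. Put
$$h_k^2=\frac1q\sum_{t=kq}^{kq+q-1}\|\mathbf d_t\|^2.$$
Since the iterates stay in $B$, we have $\eta h_k\le2R$. Throughout the epoch, $V_t/q\le h_k^2$.

Let $t_k$ be the last iteration of the epoch with $\|\mathbf d_t\|\le h_k$, and put $z_k=x_{t_k+1}$. Then $\chi_{t_k}\le\sqrt2h_k$, and
$$\omega(z_k)\le(1+L\eta)\|\mathbf d_{t_k}\|+e_{t_k}\le2h_k.\tag4$$
By (2), every later step of the epoch decreases all objectives. Together with (3), this gives
$$F(x_{kq})\ge F(z_k)\ge F(x_{(k+1)q}),\qquad\Gamma(x_{kq},x_{(k+1)q})\ge\tfrac38\eta qh_k^2.\tag5$$

*Part (i).* Put $\nu=\sqrt\epsilon/3$. Every epoch completed before stopping has $\sqrt2h_k>\sqrt\epsilon/2$, so $h_k>\nu$. Fix $\delta=2^j\nu$ with $j\ge0$, and list the epochs with $h_k\in(\delta,2\delta]$. Select every $p$-th epoch of the list, starting with the first, where
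$$p=\Big\lfloor\frac{64\sqrt dR}{\eta q\delta}\Big\rfloor+2.$$
By (4), the selected points $z_k$ have $\omega\le4\delta$. By (5), the common decrease between consecutive selected points is at least
$$\tfrac38(p-1)\eta q\delta^2>6\sqrt dR\,(4\delta).$$
So the list contains at most $pN(\nu)$ epochs.

The list is empty unless $\delta<2R/\eta$, which holds for at most $\log_2(2+4R/(\eta\nu))$ values of $j$. Summing over $j$, the number of completed epochs is at most
$$N(\nu)\Big[\frac{128\sqrt dR}{\eta q\nu}+2\log_2\Big(2+\frac{4R}{\eta\nu}\Big)\Big].$$
Adding the final epoch proves (i).

*Part (ii).* Put $\ell_k=\eta h_k\in[0,2R]$. By (4) and (5), for $k\ge1$,
$$\min\Big\{R,\ \frac{\Gamma(z_{k-1},z_{k+1})}{\max\{\omega(z_{k-1}),\omega(z_{k+1})\}}\Big\}\ge\frac3{16}\cdot\frac{\ell_k^2}{\bar\ell_k}.$$
Apply Theorem 1 to the even-indexed and the odd-indexed points $z_k$. This gives $\sum_{k\ge1}\ell_k^2/\bar\ell_k\le11CR$, so Lemma 4 gives $\sum_k\ell_k\le(16+44C)R$.

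By the Cauchy–Schwarz inequality, the path traveled in epoch $k$ has length at most $q\ell_k$. This proves the length bound, and hence convergence. Finally, $\omega(x_t)\le\frac54\chi_t\to0$, so the limit is Pareto-stationary. ∎
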